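# Definable generalized derivatives: the limits of calculus and of optimality conditions in finite-dimensional nonsmooth vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, all at once, the generalized derivatives of mappings between Euclidean spaces that are local and are given by a first-order formula over a fixed o-minimal structure with a countable language, such as the semialgebraic one. They include variational sets of all orders, graphical derivatives and coderivatives. Let $F$ be Lipschitz, or of class $C^{r,1}$, let $H$ range over the same class, and let the ordering cone be definable, closed, convex, pointed and solid. We prove that the variational sets of $F+H$ at a point, and likewise local Benson-proper efficiency there, are determined by derivatives of $H$ if and only if $F$ is definable near that point. At order $m$, the smallest possible gap between necessary and sufficient conditions is comparable to the $m$th-order distance from $F$ to the definable mappings. For scalar problems it is exactly twice this distance. We also prove that a system of such derivatives with an exact chain rule for all Lipschitz mappings cannot distinguish any two of them that have the same value at the reference point.

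**Keywords:** Variational sets, calculus rules, higher-order optimality conditions, Benson-proper solutions, Q-minimal solutions, o-minimal structures.

**Mathematics Subject Classifications** 49J52, 49J53, 90C29, 03C64.

## 1. Introduction

A generalized derivative should detect optimality, and it should be computable for a sum or a composition from the derivatives of the parts. The variational sets of Khanh and Tuan [1, 2] do well on the first count, at every order and with almost no hypotheses. Anh, Khanh and Tung [3] built their calculus. Most rules in [3] are inclusions, the higher-order sum rule assumes that an upper limit is a full limit, and examples show that several expected rules fail. Other derivatives meet similar difficulties. Is a better derivative still to be found? If not, for which data is information necessarily lost, and how much?

We answer these questions in finite dimensions for all derivatives that are local and can be written as a first-order formula over an o-minimal structure. Sets and mappings definable in that structure are called *tame*. The reader may take this to mean semialgebraic, which already covers the standard primal and dual constructions. Two mappings are *twins* if all these derivatives agree on them at the reference point. No calculus rule or optimality condition expressed through derivatives of a mapping can distinguish it from a twin.

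Let $F,H,H'$ be of class $C^{r,1}$, where $r=0$ means Lipschitz, and let the ordering cone be as in the abstract. Our main results are the following.

* If $F$ is not tame near the reference point, there are twins $H,H'$ such that this point is locally Benson-proper for $F+H$ and is not even locally weakly efficient for $F+H'$. The first variational sets of the two sums differ. For tame $F$ this cannot happen (Theorems 3.4 and 4.1).
* The unavoidable gap in conditions of order $m$ for $F+H$ is comparable to the $m$th-order distance from $F$ to the tame mappings, with an exact formula in the scalar case (Theorem 4.3). For Lipschitz data, the first-order gap vanishes exactly when $F$ is directionally differentiable (Corollary 4.4).
* Derivatives with an exact sum rule for all Lipschitz functions cannot distinguish a linear function from zero. With an exact chain rule for all Lipschitz mappings, in all dimensions, they carry no information beyond the value of the mapping (Theorem 3.1 and Corollary 3.2).

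Theorems 4.2 and 4.5 give counterparts of the first result for closed feasible sets and for arbitrary set-valued data. In all these characterizations the substance lies in the necessity.

Earlier work mostly fixes the derivative. Sufficient conditions for its rules, such as metric subregularity, calmness or semi-differentiability, are given in [4, 5, 6]. Exact calculi on subclasses of directionally differentiable functions are constructed in [7, 8]. Tian and So [9] characterize equality in the Clarke sum rule for differences of convex piecewise affine functions. Ioffe [10] treats subdifferentials axiomatically, with rules in the form of inclusions. Tameness is well known as a sufficient hypothesis in optimization [11, 12]. We know of no earlier result that proves it necessary, or that bounds what all derivatives of all orders can achieve.

Our tools come from model theory. The elimination argument in Section 2 follows the method of Friedman and Miller for sparse sets and fast sequences [13, 14]. It is also close to the collapse theorems of Benedikt and Libkin [15] and Baldwin and Benedikt [16]. Sequences converging to a type were studied by Simon [17]. We need a version for vectors along an arbitrary type, uniform in the sequence, and we prove it in full from the Marker–Steinhorn theorem [18].

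Section 2 defines the derivatives and constructs twins. Section 3 treats calculus, and Section 4 treats optimality conditions.

Throughout, $\mathcal R$ is an o-minimal expansion of the real field in a countable language [19], and *tame* means definable in $\mathcal R$ with real parameters. Mappings go from $\mathbb R^n$ to $\mathbb R^k$ unless stated otherwise, and the reference point is $(0,0)$. A mapping or set is *tame near* $0$ if it agrees with a tame one on a neighborhood of $0$. The cone $C\subseteq\mathbb R^k$ is tame, closed, convex and pointed, and $e\in\operatorname{int}C$. For an integer $r\ge0$, $\mathrm{Lip}^r$ is the class of single-valued mappings that vanish at $0$ and are $C^r$ near $0$ with Lipschitz $r$th derivative. We write $J_xF$ for the Taylor polynomial of degree $r$ of $F$ at $x$.

## 2. Definable derivatives

### 2.1 Definitions

**Definition 2.1.** A *derivative* is a rule assigning to each $H:\mathbb R^n\to2^{\mathbb R^k}$ a set $\mathcal DH\subseteq\mathbb R^\nu$, with the following properties.

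(i) There is a formula $\varphi(y)$, independent of $H$, such that $\mathcal DH=\{y\mid\varphi(y)\}$. It is built from tame relations and the relation $z\in H(x)$ by finitely many logical connectives and quantifiers over real variables.

(ii) $\mathcal DH=\mathcal DH'$ whenever $H=H'$ on a neighborhood of $0$.

The case $\nu=0$ is allowed, and then $\mathcal D$ is a local property of $H$. No closedness, convexity or homogeneity is required.

**Example 2.1.** The variational set of type 1 and order $m$ is defined in [1] as follows: $v\in V^m(H,0,0,v_1,\dots,v_{m-1})$ if, for every $\varepsilon>0$, there are $t\in(0,\varepsilon)$, $\|x\|<\varepsilon$ and $z\in H(x)$ with
$$\|z-tv_1-\dots-t^{m-1}v_{m-1}-t^mv\|<\varepsilon t^m .$$
Taking $y=(v_1,\dots,v_{m-1},v)$, we obtain one derivative that records these sets for all directions. The same applies to the sets $W^m$ of type 2, the first of which is
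$$W^1(H,0,0)=\limsup_{x\to0}\{\lambda z\mid\lambda>0,\ z\in H(x)\}.$$
It also applies when $H$ is replaced by its profile mapping $H+C$.

Upper and lower limits, closures, polars and finite-dimensional convex hulls can all be written with real quantifiers. Hence contingent, adjacent and Studniarski derivatives of integer order are covered, already in the semialgebraic structure. So are Fréchet, limiting and Clarke subdifferentials, coderivatives and second-order subdifferentials. Nonlocal objects, such as radial derivatives, are not covered. Nor are constructions that depend essentially on integration.

**Definition 2.2.** Mappings $H,H'$ are *twins*, written $H\equiv H'$, if $\mathcal DH=\mathcal DH'$ for every derivative $\mathcal D$. An object or property depending on $H$ in a given class is *determined by derivatives of* $H$ if it is the same for any two twins in that class.

**Remark 2.1.** If $P$ is tame near $0$ and $\mathcal D$ is a derivative, then $H\mapsto\mathcal D(P+H)$ is a derivative. Thus $H\equiv H'$ implies $P+H\equiv P+H'$. Countability of the language is a mild restriction, since any countable family of formulas over an o-minimal structure uses only countably many symbols.

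### 2.2 Construction of twins

A *type* in $\mathbb R^d$ is an ultrafilter $p$ in the Boolean algebra of tame subsets of $\mathbb R^d$. We write $\forall^pa\,\theta(a)$ for $\{a\mid\theta(a)\}\in p$. We use two known facts.

**(O1)** ([19, Chapter 3].) For a tame family $(I_y)$ of subsets of $\mathbb R$, there is a finite nonempty list of functions $h_j(y)$ whose values include all boundary points of $I_y$. They are definable from the same parameters as the family.

**(O2)** (Marker–Steinhorn [18]; see also [20].) For every type $p$ and every tame condition $\theta(a,y)$, the condition $\forall^pa\,\theta(a,y)$ on $y$ is tame.

By (O2), the rule
$$S\in p^l\iff\forall^pa_1\cdots\forall^pa_l\ \ (a_1,\dots,a_l)\in S$$
defines a type $p^l$ in $\mathbb R^{dl}$. A tame real function $h$ has a limit along $p$, namely
$$\lim\nolimits_ph=\sup\{s\mid\forall^pa\ \ s<h(a)\}\in[-\infty,+\infty].$$
By (O2), this limit depends tamely on any additional variables.

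**Lemma 2.1** (Countable Base). *Every type $p$ has a countable subfamily such that each member of $p$ contains a member of the subfamily.*

**Proof.** For each parameter-free formula $\theta(a,y)$, choose finitely many parameters defining $\forall^pa\,\theta(a,y)$. Let $\Pi$ be the countable set of all chosen parameters. For any $\Pi'\supseteq\Pi$, the quantifier $\forall^p$ then preserves definability over $\Pi'$. We show that the $\Pi$-definable members of $p$ form the required subfamily.

We remove extra parameters one at a time. Let $(S_y)_{y\in\mathbb R}$ be a $\Pi'$-definable family, where $\Pi'\supseteq\Pi$, and let $S_\beta\in p$. It suffices to find a $\Pi'$-definable member of $p$ inside $S_\beta$. We may assume that $\beta$ is not $\Pi'$-definable.

Let $h_j(a)$ be the functions given by (O1) for the sets $\{y\mid a\in S_y\}$. Each $\lim_ph_j$ is infinite or $\Pi'$-definable, so it differs from $\beta$. Choose rationals $u<\beta<v$ such that $[u,v]$ contains none of these limits. Then
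$$T=\{a\mid h_j(a)\notin[u,v]\text{ for all }j\}\in p .$$
For $a\in T$, membership of $a$ in $S_y$ does not depend on $y\in[u,v]$. Hence $T\cap S_\beta=T\cap S_u$, which is a $\Pi'$-definable member of $p$. □

**Definition 2.3.** A sequence $(a_i)$ is a *$p$-sequence* if, for every $l\ge1$ and $S\in p^l$, there is $N$ such that $(a_{i_1},\dots,a_{i_l})\in S$ whenever $N\le i_1<\dots<i_l$.

Tails of a $p$-sequence are $p$-sequences.

**Lemma 2.2** (Existence). *Any set $B\subseteq\mathbb R^d$ that meets every member of $p$ contains a $p$-sequence.*

**Proof.** List as $S_1,S_2,\dots$ the members of countable bases of all the types $p^l$, with $S_j\in p^{l_j}$. For $0\le s\le l_j$ put
$$S_j^s=\{(a_1,\dots,a_s)\mid\forall^pa_{s+1}\cdots\forall^pa_{l_j}\ (a_1,\dots,a_{l_j})\in S_j\}.$$
The empty tuple belongs to $S_j^0$. We choose $a_i\in B$ inductively so that
$$(a_{i_1},\dots,a_{i_s})\in S_j^s\quad\text{whenever } 1\le s\le l_j\text{ and }j\le i_1<\dots<i_s\le i.$$
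At step $i$ there are finitely many new requirements, those with $i_s=i$. Since $(a_{i_1},\dots,a_{i_{s-1}})\in S_j^{s-1}$, each asks that $a_i$ lie in some member of $p$. They can therefore be met together in $B$. Taking $s=l_j$ proves the lemma. □

Let $E$ be a new symbol for a subset of $\mathbb R^d$. A formula is *restricted* if it consists of a string of quantifiers $\exists a_j\in E$ or $\forall a_j\in E$ followed by a tame condition. For nonempty $E$, such formulas are closed, up to equivalence, under connectives and quantifiers over $E$.

**Lemma 2.3** (Elimination of Real Quantifiers). *Fix a type $p$. For every first-order formula $\varphi(y)$ built from tame relations and $E$, there is one restricted formula that is equivalent to $\varphi(y)$, for all real $y$, whenever $E$ is the range of a $p$-sequence.*

**Proof.** The relation $w\in E$ is equivalent to $\exists a\in E\ (a=w)$. By induction, it is enough to treat $\exists s\,\psi(s,y)$, where $s$ is a real variable and $\psi$ is restricted. Let $\theta(s,y,a_1,\dots,a_l)$ be the tame part of $\psi$, with $l\ge1$. Write $\bar a=(a_1,\dots,a_l)$.

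Let $h_j(y,\bar a)$ be given by (O1) for the sets $\{s\mid\theta(s,y,\bar a)\}$, and put
$$\Delta(y)=\operatorname{cl}\{h_j(y,\bar a)\mid\bar a\in E^l,\ j\text{ arbitrary}\}.$$
On a component of $\mathbb R\setminus\Delta(y)$, each condition $\theta(\cdot,y,\bar a)$ with $\bar a\in E^l$ has a constant truth value. So does $\psi(\cdot,y)$. Thus, if $\psi(\cdot,y)$ holds somewhere, it holds at a point
$$\tfrac12(z+z')+\sigma,\qquad z,z'\in\Delta(y),\quad\sigma\in\{-1,0,1\}.\tag{1}$$

We now describe $\Delta(y)$. Given $\pi:\{1,\dots,l\}\to\{0,\dots,l\}$, replace $a_\mu$ in $h_j(y,\bar a)$ by a new variable $b_{\pi(\mu)}$ whenever $\pi(\mu)\ne0$. Take the limit in $(b_1,\dots,b_l)$ along $p^l$, replacing an infinite limit by $0$. This gives finitely many tame functions $h_j^\pi(y,\bar a)$, which do not depend on $E$.

Every $z\in\Delta(y)$ is a value $h_j^\pi(y,\bar a)$ with $\bar a\in E^l$. Indeed, $z$ is a limit of values of one function $h_j(y,\cdot)$ at $l$-tuples of terms of the $p$-sequence. After passing to a subsequence, each of the $l$ indices is constant or tends to infinity, and their order relations are constant. Let $\pi$ vanish at the constant indices and give the ranks of the distinct divergent ones. Extend the increasing list of divergent indices to length $l$ by appending larger indices. Definition 2.3 then identifies $z$ with the limit along $p^l$, as claimed.

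By (1), $\exists s\,\psi(s,y)$ is equivalent to
$$\exists\bar a,\bar a'\in E^l\ \bigvee_{j,j',\pi,\pi',\sigma}\psi\Big(\tfrac12\big(h_j^\pi(y,\bar a)+h_{j'}^{\pi'}(y,\bar a')\big)+\sigma,\ y\Big).$$
This can be put in restricted form, and it depends only on $\psi$ and $p$. □

**Proposition 2.4** (Twins). *Let $(a_i)_{i\ge1}$ and $(a_i')_{i\ge1}$ be $p$-sequences. Suppose that one formula defines the graph of $H_N$ from $E_N=\{a_i\mid i\ge N\}$, and the graph of $H_N'$ from $E_N'=\{a_i'\mid i\ge N\}$, for every $N$. Suppose also that, for every $N$, $H_N=H_1$ and $H_N'=H_1'$ near $0$. Then $H_1\equiv H_1'$.*

**Proof.** Let $\mathcal D$ be a derivative. Substitute the formula for the graph into the formula for $\mathcal D$, and apply Lemma 2.3. We obtain a restricted formula, with tame part $\theta(y,\bar a)$, that expresses $y\in\mathcal DH_N$ when $E=E_N$ and $y\in\mathcal DH_N'$ when $E=E_N'$.

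Fix $y$. For each $\pi:\{1,\dots,l\}\to\{1,\dots,l\}$, the type $p^l$ contains either $\{\bar b\mid\theta(y,b_{\pi(1)},\dots,b_{\pi(l)})\}$ or its complement. Hence there is $N$, depending on $y$, such that
$$\theta(y,a_{i_1},\dots,a_{i_l})\iff\theta(y,a'_{i_1},\dots,a'_{i_l})\qquad\text{for all }i_1,\dots,i_l\ge N.$$
Quantifiers over $E_N$ and $E_N'$ can be read as quantifiers over indices $i\ge N$. So $y\in\mathcal DH_N$ if and only if $y\in\mathcal DH_N'$. By locality, $y\in\mathcal DH_1$ if and only if $y\in\mathcal DH_1'$. □

**Corollary 2.5** (Gluing). *Let $(h_a)_{a\in\Lambda}$ be a tame family of $C^r$ mappings on $\mathbb R^n$. Suppose each $h_a$ vanishes near $0$ and the $D^rh_a$ have a common Lipschitz constant $L$. Let $(a_i)$ and $(a_i')$ be $p$-sequences in $\Lambda$. Suppose that, along each sequence, the supports of the corresponding mappings are pairwise disjoint and shrink to $0$. Then $\sum_ih_{a_i}$ and $\sum_ih_{a_i'}$ are twins in $\mathrm{Lip}^r$.*

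**Proof.** We have $\|D^jh_a(u)\|\le L\|u\|^{r+1-j}$ for $j\le r$. Hence both series converge uniformly together with their derivatives up to order $r$. At most two terms contribute to a difference of values at two points, so the $r$th derivatives of the sums are $2L$-Lipschitz.

The relation $z=\sum_{i\ge N}h_{a_i}(u)$ is expressed by
$$\big[z\ne0\text{ and }\exists a\in E_N\ h_a(u)=z\big]\quad\text{or}\quad\big[z=0\text{ and }\forall a\in E_N\ h_a(u)=0\big].$$
Omitting finitely many terms changes nothing near $0$. Proposition 2.4 applies. □

Put $Z=(\mathbb R^n\setminus\{0\})\times\mathbb R^d$ and $Z_\rho=\{(x,w)\in Z\mid\|x\|<\rho\}$.

**Proposition 2.6** (Separation). *For arbitrary $B,B'\subseteq Z$, at least one of the following holds.*

(i) *There are $\rho>0$ and a tame set $S$ with $B\cap Z_\rho\subseteq S$ and $B'\cap Z_\rho\cap S=\emptyset$.*

(ii) *For some type $p$, there are $p$-sequences $(x_i,w_i)$ in $B$ and $(x_i',w_i')$ in $B'$ such that $\|x_{i+1}\|<\|x_i\|/4$ and $\|x'_{i+1}\|<\|x'_i\|/4$ for all $i$.*

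**Proof.** Let $\mathcal F$ be the family of tame sets that contain $B\cap Z_\rho$ for some $\rho>0$. Define $\mathcal F'$ from $B'$ in the same way. Each family is closed under finite intersections.

If (i) fails, every member of $\mathcal F$ meets every member of $\mathcal F'$. Both families are then contained in one type $p$. Every member of $p$ meets $B$, since otherwise its complement would belong to $\mathcal F\subseteq p$. The same holds for $B'$. Lemma 2.2 gives the two sequences.

Since $Z_\rho\in p$ for all $\rho>0$, the set of pairs $((x,w),(\tilde x,\tilde w))$ with $\|\tilde x\|<\|x\|/4$ belongs to $p^2$. The inequalities therefore hold after finitely many terms are discarded. □

## 3. Calculus of definable derivatives

### 3.1 Rules without qualification conditions

Given any family of derivatives, write $H\sim H'$ if all its members agree on $H$ and $H'$. An exact sum rule, whatever its form, implies
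$$H\sim H'\ \Longrightarrow\ F+H\sim F+H'.\tag{2}$$

**Theorem 3.1** (Sum Rule). *Suppose (2) holds for all $F,H,H'\in\mathrm{Lip}^r$. Then $H+P\sim H$ for every $H\in\mathrm{Lip}^r$ and every tame $P\in\mathrm{Lip}^r$ with $J_0P=0$.*

**Proof.** Choose $\rho>0$ such that $P$ is $C^{r,1}$ on the ball of radius $2\rho$. Let $\eta$ be a piecewise polynomial $C^{r+1}$ function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $0<t<s<\rho$ put
$$h_{s,t}(u)=\big(\eta(\|u\|/s)-\eta(\|u\|/t)\big)P(u).$$
Its support lies in $\{t/2\le\|u\|\le s\}$. For $j\le r+1$, the $j$th derivative of the scalar factor is $O(\|u\|^{-j})$, uniformly in $s,t$. Also $D^jP(u)=O(\|u\|^{r+1-j})$, almost everywhere when $j=r+1$. By the Leibniz rule, the $D^rh_{s,t}$ have a common Lipschitz constant.

Let $p$ be the type of tame subsets of $\mathbb R$ that contain an interval $(0,\varepsilon)$. Choose a $p$-sequence $(t_i)_{i\ge0}$ in $(0,\rho)$ with $t_{i+1}<t_i/4$. For $(\alpha,\beta)=(0,1),(1,2),(2,3),(0,2)$, the pairs $(t_{3i+\alpha},t_{3i+\beta})$ form a $p^2$-sequence. By Corollary 2.5, the four mappings
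$$H_{\alpha\beta}=\sum_{i\ge0}h_{t_{3i+\alpha},\,t_{3i+\beta}}$$
are twins in $\mathrm{Lip}^r$. Telescoping gives
$$H_{01}+H_{12}=H_{02},\qquad H_{01}+H_{12}+H_{23}=P\ \text{ near }0 .$$
Thus $H_{01}+H_{12}\sim H_{01}$, and adding $-H_{01}$ yields $H_{12}\sim0$. It follows that $H_{01}\sim H_{23}\sim0$. Repeated use of (2) gives $P\sim0$, and then $H+P\sim H$. □

For $r=0$, such derivatives cannot distinguish the function $x$ from $-x$. For $r=1$, they cannot distinguish $x^2$ from $-x^2$. The condition $J_0P=0$ is needed, because $H\mapsto J_0H$ has an exact sum rule on $\mathrm{Lip}^r$.

**Corollary 3.2** (Chain Rule). *Let a family of derivatives be given for each pair of dimensions. Suppose that $G\sim G'$ and $H\sim H'$ imply $G\circ H\sim G'\circ H'$ for all composable mappings of class $\mathrm{Lip}^0$. Then $H\sim0$ for every $H\in\mathrm{Lip}^0$.*

**Proof.** For $h:\mathbb R^n\to\mathbb R^n$, put $\Sigma_h(x,y)=(x,y+h(x))$. For $\mathcal D$ in the given family on $\mathbb R^{2n}$, the rules $h\mapsto\mathcal D\Sigma_h$ are derivatives. They satisfy (2), since $\Sigma_{f+h}=\Sigma_f\circ\Sigma_h$. Theorem 3.1 gives $\Sigma_{\mathrm{id}}\sim\Sigma_0$. Composing with $x\mapsto(x,0)$ and $(x,y)\mapsto y$, we get $\mathrm{id}\sim0$. Hence $H=H\circ\mathrm{id}\sim H\circ0=0$. □

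### 3.2 Mappings that admit a sum rule

We now fix $F$, allow complete knowledge of it, and ask what derivatives of $H$ reveal about $F+H$.

Choose $\ell\in\mathbb R^k$ with $\langle\ell,y\rangle>\|y\|$ on $C\setminus\{0\}$, and put
$$K=\{y\mid\langle\ell,y\rangle\ge\|y\|\},\qquad c=2\langle\ell,e\rangle+\|e\|.$$
The cone $K$ is closed, convex and pointed, and $C\setminus\{0\}\subseteq\operatorname{int}K$. In the *scalar case*, where $k=1$, $C=K=\mathbb R_+$ and $e=1$, we put $c=1$ instead. We use the $C^{r+1}$ function
$$\chi(w)=\max\{0,1-4\|w\|^2\}^{r+2}.$$

**Proposition 3.3** (Alternative). *Let $F\in\mathrm{Lip}^r$, let $m\ge r+1$ be an integer, and let $\omega(x)=\delta\|x\|^m$ with $\delta\ge0$. At least one of the following holds.*

(i) *There is a tame single-valued $P$ with $\|F(x)-P(x)\|\le c\,\omega(x)$ near $0$.*

(ii) *There are twins $H,H'\in\mathrm{Lip}^r$ and nonzero points $x_i'\to0$ such that*
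$$(F+H)(x)\notin\omega(x)e-K\quad\text{for all small }x\ne0,$$
$$(F+H')(x_i')\in-\omega(x_i')e-\operatorname{int}C\quad\text{for all }i.$$

**Proof.** By Remark 2.1 we may subtract $J_0F$ and assume $J_0F=0$. Put $G=F-\omega e$ and $G^+=F+\omega e$. There are $M>0$ and an open ball $U$ centered at $0$ such that, for $x,u\in U$ and $0\le j\le r$,
$$\|D^jG(x)\|\le M\|x\|^{r+1-j},\qquad\|G^+(x)\|\le M\|x\|^{r+1},$$
$$\|G(u)-J_xG(u)\|\le M\|u-x\|^{r+1}.\tag{3}$$
Identify polynomial mappings $q$ of degree at most $r$ with their coefficients. Let $\Lambda$ be the tame set of pairs $(x,q)$ with $x\in U\setminus\{0\}$ and $\|D^jq(x)\|\le4M\|x\|^{r+1-j}$ for $0\le j\le r$. We apply Proposition 2.6 to its subsets
$$B=\{(x,\,v-J_xG)\mid x\in U\setminus\{0\},\ v\in\mathbb R^k\setminus(-K),\ \|v\|\le3M\|x\|^{r+1}\},$$
$$B'=\{(x,q)\in\Lambda\mid G^+(x)+q(x)\in-\operatorname{int}C\}.$$

*Case 1: a tame set $S$ separates $B$ from $B'$ in $Z_\rho$.* We may assume that the ball of radius $\rho$ lies in $U$. For $0<\|x\|<\rho$ define
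$$T(x)=\{z\mid\|z\|<2M\|x\|^{r+1},\text{ and no }(x,q)\in S\cap\Lambda\text{ has }q(x)=-z\}.$$
This is a tame set-valued mapping. We claim that
$$G^+(x)\in\operatorname{cl}T(x)\subseteq G(x)+K.\tag{4}$$

Let $z=G^+(x)+se$ with $s>0$ small. Then $\|z\|<2M\|x\|^{r+1}$. Every $(x,q)\in\Lambda$ with $q(x)=-z$ belongs to $B'$, and hence not to $S$. So $z\in T(x)$, and letting $s\to0$ proves the first part of (4).

Now let $z\in T(x)$ and $v=G(x)-z$. Then $\|v\|\le3M\|x\|^{r+1}$, and $q=v-J_xG$ satisfies $q(x)=-z$. Thus $(x,q)\notin B$, which forces $v\in-K$. This proves (4).

Let $P(x)$ be the lexicographically least minimizer of $\langle\ell,\cdot\rangle$ on the nonempty compact set $\operatorname{cl}T(x)$. Put $P=0$ at all other points. Then $P$ is tame, and (4) gives
$$\|P(x)-G(x)\|\le\langle\ell,P(x)-G(x)\rangle\le\langle\ell,G^+(x)-G(x)\rangle=2\omega(x)\langle\ell,e\rangle .$$
This yields (i). In the scalar case (4) gives $G\le P\le G^+$, so (i) holds with $c=1$.

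*Case 2: there are $p$-sequences $a_i=(x_i,v_i-J_{x_i}G)$ in $B$ and $a_i'=(x_i',q_i')$ in $B'$ as in Proposition 2.6 (ii).* Choose $L>0$ such that $Le+y\in\operatorname{int}C$ whenever $\|y\|\le M$. Put $H_0(u)=L\|u\|^{r+1}e$. For $a=(x,q)\in\Lambda$ define
$$h_a(u)=\chi\Big(\frac{u-x}{\|x\|}\Big)\big(q(u)+L\|u-x\|^{r+1}e-H_0(u)\big).$$
This family is tame. The support of $h_a$ lies in $\{\|u-x\|\le\|x\|/2\}$, so along either sequence the supports are disjoint and shrink to $0$.

Consider the rescaling $h\mapsto\|x\|^{-r-1}h(\|x\|\,\cdot)$. It preserves the Lipschitz constant of the $r$th derivative. It turns $h_a$ into a mapping of the same form with $\|x\|=1$ and $\|D^jq(x)\|\le4M$. Hence the $D^rh_a$ have a common Lipschitz constant. By Corollary 2.5 and Remark 2.1,
$$H=H_0+\sum_ih_{a_i}\qquad\text{and}\qquad H'=H_0+\sum_ih_{a_i'}$$
are twins in $\mathrm{Lip}^r$. Since $H'(x_i')=q_i'(x_i')$, the definition of $B'$ gives the second relation in (ii).

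Let $u\in U\setminus\{0\}$. By the choice of $L$, $G(u)+H_0(u)\in\operatorname{int}C$. If all the numbers $\chi((u-x_i)/\|x_i\|)$ vanish, then $G(u)+H(u)\in\operatorname{int}C$, and so it is not in $-K$. Otherwise exactly one of these numbers, say $\tau$, lies in $(0,1]$. Then
$$G(u)+H(u)=\tau v_i+(1-\tau)\big[G(u)+H_0(u)\big]+\tau\big[G(u)-J_{x_i}G(u)+L\|u-x_i\|^{r+1}e\big].$$
Both brackets lie in $C\subseteq K$, the second by (3). If the left-hand side were in $-K$, then $v_i$ would be in $-K$, contrary to the definition of $B$. This proves the first relation in (ii). □

**Theorem 3.4** (Sum Rule for Variational Sets). *For $F\in\mathrm{Lip}^r$, the following are equivalent.*

(i) *$F$ is tame near $0$.*

(ii) *All variational sets of $F+H$ at $(0,0)$ are determined by derivatives of $H\in\mathrm{Lip}^r$.*

(iii) *$V^1(F+H,0,0)$ is determined by derivatives of $H\in\mathrm{Lip}^r$.*

(iv) *$W^1(F+H,0,0)$ is determined by derivatives of $H\in\mathrm{Lip}^r$.*

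**Proof.** Remark 2.1 shows that (i) implies (ii), and (ii) contains (iii) and (iv).

If (i) fails, Proposition 3.3 with $\delta=0$ gives twins $H,H'$ as in its assertion (ii). Near $0$, the values of $F+H$ lie in the closed cone $\mathbb R^k\setminus(-\operatorname{int}K)$. So do both first-order variational sets of $F+H$, which therefore meet $-C$ only at $0$.

On the other hand, the nonzero vectors $y_i=(F+H')(x_i')\in-C$ tend to $0$. Any cluster point of $y_i/\|y_i\|$ is a unit vector of $-C$ that belongs to both first-order variational sets of $F+H'$. Thus (iii) and (iv) fail. □

The failure of exact sum rules observed in [3] therefore cannot be repaired by adding orders, directions or dual objects. It occurs for every summand in $\mathrm{Lip}^r$ that is not tame near $0$.

## 4. Applications: optimality conditions in nonsmooth vector optimization

Consider the problem of minimizing a mapping $\Phi$, with $0\in\Phi(0)$, on a set $A\ni0$. The pair $(0,0)$ is a *local Benson-proper solution* [21] if, for some neighborhood $U$ of $0$,
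$$\operatorname{clcone}\big(\Phi(U\cap A)+C\big)\cap-C=\{0\}.$$
For a nonempty open cone $Q\ne\mathbb R^k$, it is a *local $Q$-minimal solution* [22] if $\Phi(U\cap A)\cap-Q=\emptyset$ for some such $U$. Local weak efficiency is the case $Q=\operatorname{int}C$. We take $A=\mathbb R^n$ when no feasible set is mentioned.

### 4.1 Benson-proper and Q-minimal solutions

In this subsection $Q$ is a tame open cone, not necessarily convex, that contains $\operatorname{int}C$ and lies in some closed convex pointed cone. We choose $\ell$ in Section 3.2 so that $Q\subseteq K$. Both Benson properness and $Q$-minimality imply weak efficiency.

**Theorem 4.1.** *Let $F\in\mathrm{Lip}^r$.*

(i) *If $F$ is tame near $0$, then local Benson properness and local $Q$-minimality of $(0,0)$ for $F+H$ are determined by derivatives of $H$.*

(ii) *Otherwise there are twins $H,H'\in\mathrm{Lip}^r$ such that $(0,0)$ is a local Benson-proper and local $Q$-minimal solution for $F+H$, but is not locally weakly efficient for $F+H'$.*

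**Proof.** (i) Each of the two properties is itself a derivative of $H$, with $\nu=0$.

(ii) Apply Proposition 3.3 with $\delta=0$. Its last relation shows that weak efficiency fails for $F+H'$. For a small neighborhood $U$, the set $(F+H)(U)$ misses $-\operatorname{int}K\supseteq-Q$, which gives $Q$-minimality. The set $(F+H)(U)+C$ also misses the open cone $-\operatorname{int}K$, and hence so does its closed conic hull. Since $C\setminus\{0\}\subseteq\operatorname{int}K$, Benson properness follows. □

Assertion (ii) applies to every solution concept lying between Benson properness and weak efficiency, including Pareto efficiency. Feasible sets obey the same law.

**Theorem 4.2.** *Let $A$ be closed and $0\in A$. Local Benson properness of $(0,0)$ for $H$ on $A$ is determined by derivatives of $H\in\mathrm{Lip}^r$ if and only if $A$ is tame near $0$. The same holds for local $Q$-minimality.*

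**Proof.** Sufficiency is proved as in Theorem 4.1 (i). Suppose $A$ is not tame near $0$. In $\Lambda=\{(x,s)\mid0<s\le\|x\|/2\}$ consider
$$B=\{(x,s)\in\Lambda\mid d(x,A)\ge s\},\qquad B'=\{(x,s)\in\Lambda\mid x\in A\}.$$
Suppose a tame set $S$ separated them in some $Z_\rho$. Since $A$ is closed, for $0<\|x\|<\rho$ we would have $x\notin A$ exactly when $(x,s)\in S\cap\Lambda$ for some $s$. Then $A$ would be tame near $0$. So Proposition 2.6 gives $p$-sequences in $B$ and $B'$.

Apply Corollary 2.5 to
$$h_{x,s}(u)=-s^{r+1}\chi((u-x)/s)\,e,$$
whose $r$th derivatives have a common Lipschitz constant. Of the resulting twins, the first vanishes on $A$, so $(0,0)$ is a solution in both senses. The second takes values in $-\operatorname{int}C$ at points of $A$ tending to $0$. □

### 4.2 Conditions of order $m$

Let $\xi(y)=\min\{s\mid y\in se-C\}$ be the scalarizing function of [23]. It is tame and Lipschitz, say with constant $\kappa$. For single-valued $\Phi$ with $\Phi(0)=0$ and an integer $m\ge1$, put
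$$\lambda_m(\Phi)=\liminf_{x\to0,\ x\ne0}\frac{\xi(\Phi(x))}{\|x\|^m}.$$
The inequality $\lambda_m(\Phi)\ge0$ is necessary for local weak efficiency. The inequality $\lambda_m(\Phi)>0$ holds exactly when $d(\Phi(x),-C)\ge\alpha\|x\|^m$ near $0$ for some $\alpha>0$, which is strict efficiency of order $m$ [24]. Knowing $\lambda_m$ thus gives a pair of conditions of order $m$ with no gap.

For $F\in\mathrm{Lip}^r$, define the *gap* $\gamma_m(F)$ as the infimum of all real $\gamma\ge0$ such that
$$\lambda_m(F+H)\le\lambda_m(F+H')+\gamma\qquad\text{for all twins }H,H'\in\mathrm{Lip}^r,$$
with $\inf\emptyset=\infty$. It is the uncertainty in $\lambda_m(F+H)$ that remains when every derivative of $H$ is known. The *distance of order $m$* from $F$ to the tame mappings is
$$d_m(F)=\inf_{P\text{ tame}}\ \limsup_{x\to0,\ x\ne0}\frac{\|F(x)-P(x)\|}{\|x\|^m},$$
where $P$ is single-valued.

**Theorem 4.3.** *For $F\in\mathrm{Lip}^r$ and every integer $m\ge1$,*
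$$\frac2c\,d_m(F)\le\gamma_m(F)\le2\kappa\,d_m(F).$$
*In the scalar case, $\gamma_m(F)=2d_m(F)$. If $d_m(F)>0$, there are twins $H,H'\in\mathrm{Lip}^r$ with*
$$\lambda_m(F+H)>0>\lambda_m(F+H').$$

**Proof.** Let $\varepsilon>d_m(F)$, and choose a tame $P$ with $\|F(x)-P(x)\|\le\varepsilon\|x\|^m$ near $0$ and $P(0)=0$. The rule $H\mapsto\{s\mid s<\lambda_m(P+H)\}$ is a derivative. Hence, for twins,
$$\lambda_m(F+H)\le\lambda_m(P+H)+\kappa\varepsilon=\lambda_m(P+H')+\kappa\varepsilon\le\lambda_m(F+H')+2\kappa\varepsilon .$$
This proves the upper bound.

Suppose $d_m(F)>0$. Then $m\ge r+1$, since otherwise $P=J_0F$ would give $d_m(F)=0$. For $0<\delta<d_m(F)/c$, assertion (i) of Proposition 3.3 is false. Its assertion (ii) gives twins with $\lambda_m(F+H)\ge\delta$ and $\lambda_m(F+H')\le-\delta$. Thus $\gamma_m(F)\ge2\delta$, and the lower bound follows. In the scalar case $c=\kappa=1$. □

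At the first order where a gap can occur, its vanishing does not depend on $\mathcal R$.

**Corollary 4.4.** *Let $F\in\mathrm{Lip}^r$. The number $\lambda_{r+1}(F+H)$ is determined by derivatives of $H\in\mathrm{Lip}^r$ if and only if*
$$\lim_{t\to0^+}t^{-r-1}\big(F(tu)-J_0F(tu)\big)\quad\text{exists for every }u\in\mathbb R^n.\tag{5}$$

**Proof.** By Theorem 4.3, we must show that (5) is equivalent to $d_{r+1}(F)=0$. We may assume $J_0F=0$. For small $t$, the mappings $F_t(u)=t^{-r-1}F(tu)$ are uniformly bounded and equi-Lipschitz on the unit ball.

Under (5), they converge uniformly on the unit sphere to a continuous mapping. Approximate it within $\varepsilon$ by a polynomial mapping $q$. Then $P(x)=\|x\|^{r+1}q(x/\|x\|)$ is semialgebraic and shows that $d_{r+1}(F)\le\varepsilon$.

Conversely, suppose $\|F(x)-P(x)\|\le\varepsilon\|x\|^{r+1}$ near $0$, with $P$ tame. For a unit vector $u$, the tame mapping $t\mapsto t^{-r-1}P(tu)$ is bounded near $0$. It has a limit as $t\to0^+$ by the monotonicity theorem [19]. Any two cluster points of $F_t(u)$ are therefore within $2\varepsilon$ of each other. Letting $\varepsilon\to0$ gives (5). □

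For $r=0$, condition (5) is directional differentiability. For Lipschitz mappings this coincides with proto-differentiability [25]. So a full-limit hypothesis, of the kind used in [3] and [6], is necessary whichever derivatives are chosen.

**Example 4.1** (Positive Gap). The function $F(x)=x^m\sin\log|x|$, with $F(0)=0$, belongs to $\mathrm{Lip}^{m-1}$. For tame $P$, the quotient $P(t)/t^m$ has a finite or infinite limit as $t\to0^+$. Hence $d_m(F)=1$ and $\gamma_m(F)=2$ in every structure $\mathcal R$.

**Example 4.2** (Convexity Does Not Suffice). Let $F$ be a norm on $\mathbb R^2$ whose unit ball has infinitely many corners, and take $r=0$. Corollary 4.4 gives $\gamma_1(F)=0$. If $d_2(F)$ were finite, then $F(u)=\lim_{t\to0^+}P(tu)/t$ for some tame $P$, so $F$ would be tame. A tame curve has only finitely many corners. Thus $\gamma_2(F)=\infty$ in every structure $\mathcal R$.

**Example 4.3** (Zero Gap). Let $F=g\circ\phi$, where $g$ is tame and Lipschitz, $\phi$ is $C^m$, and $F(0)=0$. Replacing $\phi$ by its Taylor polynomial of degree $m$ shows that $\gamma_m(F)=0$. The function $e^{-1/x^2}\sin(1/x)$, extended by $0$ at the origin, has zero gap at every finite order. It is not tame near $0$ in any structure, so Theorem 4.1 (ii) still applies to it.

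### 4.3 Set-valued data

Finally, let $F$ be any set-valued mapping, $A\ni0$ any set, and $Q\ne\mathbb R^k$ any nonempty open cone. Assume only that $0\in F(0)$ and $F(0)\cap-Q=\emptyset$. Let $H$ range over set-valued mappings with $0\in H(0)$, and put
$$\Omega=\{(x,z)\mid x\in A\setminus\{0\},\ z\in-F(x)-Q\}.$$
A condition on $H$ is *hereditary* if it passes to every such mapping with a smaller graph. Any condition saying that some variational sets of $H$ miss prescribed sets is hereditary.

**Theorem 4.5.**

(i) *Local $Q$-minimality of $(0,0)$ for $F+H$ on $A$ is determined by derivatives of $H$ if and only if $\Omega\cap Z_\rho$ is tame for some $\rho>0$.*

(ii) *Suppose a hereditary condition, determined by derivatives of $H$, is sufficient for this $Q$-minimality. Then, for every $H$ satisfying it, there are $\rho>0$ and a tame set $S$ with*
$$\operatorname{gr}H\cap Z_\rho\subseteq S,\qquad\Omega\cap Z_\rho\cap S=\emptyset.$$

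**Proof.** Local $Q$-minimality means that $H(0)$ misses $-F(0)-Q$ and that $\operatorname{gr}H$ misses $\Omega\cap Z_\rho$ for some $\rho>0$. Twins have the same value at $0$, since $H\mapsto H(0)$ is a derivative. This proves sufficiency in (i).

Now suppose that a set $B\subseteq Z$ cannot be tamely separated from $\Omega$ in any $Z_\rho$. Proposition 2.6 gives $p$-sequences with ranges $E\subseteq B$ and $E'\subseteq\Omega$. Let $H_1$ and $H_1'$ have the graphs $E\cup\{(0,0)\}$ and $E'\cup\{(0,0)\}$. They are twins by Proposition 2.4, and $(0,0)$ is not locally $Q$-minimal for $F+H_1'$ on $A$.

For necessity in (i), take $B=Z\setminus\Omega$. If no $\Omega\cap Z_\rho$ is tame, the preceding construction applies, and $(0,0)$ is locally $Q$-minimal for $F+H_1$ on $A$.

For (ii), suppose that no set $S$ exists, and take $B=\operatorname{gr}H\cap Z$. The condition passes from $H$ to $H_1$ by heredity, and then to the twin $H_1'$. This contradicts its sufficiency. □

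Thus every hereditary sufficient condition obtained from these derivatives, at any order, applies only where a tame set separates the graph from $\Omega$.
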